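# Optimal Stable Roommates with Single-Peaked or Single-Crossing Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Egalitarian Stable Roommates asks for a stable matching that minimizes the sum of the ranks which the agents give to their partners. In general it is as hard to approximate as Vertex Cover, and the best known ratio is 2. We study complete preferences without ties that are single-peaked or single-crossing, and we do not assume narcissism.

For single-peaked preferences we give a randomized polynomial-time approximation scheme. It handles any fixed number of monotone cost functions at once. The problem remains NP-hard even for one-dimensional Euclidean preferences, which are both single-peaked and single-crossing. For preferences that are only single-crossing, it remains as hard to approximate as Vertex Cover, so the ratio 2 is optimal under the Unique Games Conjecture.

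## 1 Introduction

In Stable Roommates, an even number of agents rank one another. They must be paired up so that no two agents prefer each other to their partners. Without ties, Irving's algorithm [15] finds such a *stable matching* whenever one exists. Choosing a good one is harder. Feder [12] proved that minimizing the *egalitarian cost*, the sum of the ranks of all partners, is NP-hard. He also showed that it has a 2-approximation and is as hard to approximate as Vertex Cover.

Preferences over roommates often come from a single scale, such as skill level or daily schedule. Two standard models for this are *single-peaked* and *single-crossing* preferences. Bartholdi and Trick [1] and Bredereck, Chen, Finnendahl, and Niedermeier [4] showed that either property forces a unique stable matching, provided that the preferences are complete, strict, and *narcissistic*. Narcissism means that every agent's ideal partner is a copy of itself. It fails as soon as, say, a beginner wants to work with an expert.

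These results leave open what single-peakedness and single-crossingness contribute by themselves. We answer this for the egalitarian objective, with complete preferences and no ties. Single-peakedness lowers the approximation ratio from 2 to $1+\varepsilon$, whereas single-crossingness gives no improvement over the general case.

**Related work.** Positive results on optimal stable roommates assume short lists [9], small egalitarian cost [7], or small distance from a marriage instance [8]. For single-peaked preferences without narcissism, Künnemann et al. [17] verify stability in $O(n\log n)$ time. Chebolu et al. [6] study counting for Euclidean preferences in two or more dimensions. Eppstein [11] relates stable marriages to string graphs when the graph of stably matchable pairs is planar. We make no such assumption.

Our algorithm borrows from work on string graphs. Their separators were studied by Matoušek [22], Lee [18], and Davies et al. [10]. Combining separators with a special treatment of dense parts goes back at least to Fox and Pach [13]. See [2, 3, 20] for approximation algorithms on these and more general graph classes. We prove the graph lemmas we need, since our graphs are not given as intersection graphs and we have several objectives.

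**Paper structure and our contributions.** Section 2 contains definitions and an exact $n^{O(\sqrt n)}$-time algorithm for $n$ agents with single-peaked preferences. Section 3 shows that single-peakedness imposes a planar structure on the conflicts between the agents' wishes, and derives the approximation scheme. Section 4 proves the two hardness results, and Section 5 lists open questions. Table 1 gives an overview.

| Preferences | Exact solution | Polynomial-time ratio |
|---|---|---|
| no restriction | NP-hard [12] | 2 [12], optimal under UGC |
| nar. & (sp or sc) | polynomial [1, 4] | 1 |
| sp | **NP-hard [T. 4.4]**, $n^{O(\sqrt n)}$ **[P. 2.3]** | $1+\varepsilon$, **randomized [C. 3.7]** |
| sp & sc | **NP-hard [T. 4.4]** | $1+\varepsilon$, **randomized [C. 3.7]** |
| sc | **NP-hard [T. 4.4]** | 2 [12], **optimal under UGC [T. 4.5]** |

*Table 1. Egalitarian Stable Roommates for complete preferences without ties. Here "nar.", "sp", and "sc" stand for narcissistic, single-peaked, and single-crossing, and UGC is the Unique Games Conjecture. Bold entries are proved here.*

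## 2 Fundamental concepts and basic observations

### 2.1 Stable matchings and their costs

Let $V=\{1,\dots,n\}$ be the set of agents, with $n$ even. Throughout, each agent $i$ has a strict linear order on all other agents, and $\mathrm{rk}_i(j)\in\{1,\dots,n-1\}$ is the rank of $j$ in this order. In a perfect matching $M$, the partner of $i$ is $M(i)$. A pair *blocks* $M$ if its two agents prefer each other to their partners. The matching is *stable* if no pair blocks it. A *stable pair* is a pair that belongs to some stable matching.

**Proposition 2.1** ([14, Chapter 4]). *The stable pairs can be computed in polynomial time. If a stable matching does not contain the stable pair $\{i,j\}$, then exactly one of $i,j$ prefers its partner to the other member of the pair.*

A *monotone cost function* gives each agent $i$ rational numbers $0\le c_i(1)\le\dots\le c_i(n-1)$. The cost of $M$ is $\sum_i c_i(\mathrm{rk}_i(M(i)))$. The egalitarian cost is the case $c_i(r)=r$.

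> **Egalitarian Stable Roommates**
> **Input:** A preference profile that admits a stable matching.
> **Task:** Find a stable matching of minimum egalitarian cost.

### 2.2 Properties of preference profiles

A profile is *single-peaked* if there is an order of $V$, the *axis*, such that for all $i$ and $r$ the $r$ best agents of $i$ are consecutive in $V\setminus\{i\}$. We number the agents along the axis.

A profile is *single-crossing* if the agents can be ordered so that, along this order, their opinion on each pair of agents changes at most once.

A profile is *one-dimensional Euclidean* if each agent has a position and an ideal point in $\mathbb R$, and ranks the others by the distance of their positions from its ideal point. Such a profile is single-peaked and single-crossing.

### 2.3 A planar graph behind single-peaked preferences

Let $\Gamma$ be the graph whose vertices are the unordered pairs of agents and whose edges form $n$ paths. The path of agent $i$ visits the pairs $\{i,j\}$, $j\ne i$, in the order of the axis. Put
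$$Z(i,r)=\{\{i,j\}:\mathrm{rk}_i(j)\le r\}.$$

**Lemma 2.2.** *The graph $\Gamma$ is planar. For single-peaked preferences, every $Z(i,r)$ with $r\geq1$ is connected in $\Gamma$.*

*Proof.* Draw $\{i,j\}$ with $i<j$ at the point $(i,j)$. All edges are unit grid edges, except those from $\{i-1,i\}$ to $\{i,i+1\}$. These run along the boundary line $y=x+1$, so nothing crosses. By single-peakedness, $Z(i,r)$ is a subpath of the path of $i$. ∎

**Proposition 2.3.** *Given single-peaked preferences, an axis, and arbitrary rational costs on the pairs, a cheapest stable matching can be found in time $n^{O(\sqrt n)}$ times a polynomial in the input length.*

*Proof.* Represent the pair $\{i,j\}$ by the connected set $Z(i,\mathrm{rk}_i(j))\cup Z(j,\mathrm{rk}_j(i))$. If two pairs share an agent, then their sets meet. The sets of two disjoint pairs meet exactly when an agent of one and an agent of the other prefer each other to their partners. Thus stable matchings correspond to families of $n/2$ disjoint sets.

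Marx and Pilipczuk [21, Theorem 1.1 and its weighted version] find $k$ disjoint sets of optimal total weight among $D$ connected vertex sets of a planar graph, in time $D^{O(\sqrt k)}$ times a polynomial. Apply this with $k=n/2$. ∎

## 3 Single-peaked preferences

In this section we develop the approximation scheme. Fix a single-peaked profile that admits a stable matching. We first encode its stable matchings by a 2-SAT formula, as is standard [12, 14], but with variables that can be located in $\Gamma$.

For $0\le r\le n-1$, the *wish* $[i,r]$ is the statement $\mathrm{rk}_i(M(i))\le r$. Its *region* is $Z(i,r+1)$. The formula $\Phi$ has the wishes as variables and contains the unit clauses $\neg[i,0]$ and $[i,n-1]$. For each ordered pair $(i,j)$ of distinct agents, with $r=\mathrm{rk}_i(j)$ and $s=\mathrm{rk}_j(i)$, it also contains:

1. $[i,r-1]\to[i,r]$;
2. $[i,r]\vee[j,s]$;
3. $[i,r]\to[i,r-1]$, if $\{i,j\}$ is not a stable pair;
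4. $[i,r-1]\leftrightarrow\neg[j,s]$, if $\{i,j\}$ is a stable pair.

**Lemma 3.1.**

- *(a) The solutions of $\Phi$ correspond to the stable matchings.*
- *(b) The regions of two wishes in a common clause meet.*
- *(c) If the regions of two wishes meet, then one of their four combinations of truth values occurs in no stable matching.*

*Proof.* (a) A stable matching satisfies $\Phi$, where clause 4 holds by Proposition 2.1. Conversely, take a solution. For each $i$, let $r$ be least with $[i,r]$ true, and let $i$ choose its agent $j$ of rank $r$. By clause 3, $\{i,j\}$ is a stable pair. Clause 4, for $(i,j)$ and for $(j,i)$, makes $[j,s]$ true and $[j,s-1]$ false. Hence $j$ chooses $i$. The resulting matching is stable by clause 2.

(b) The regions of one agent are nested. In clauses 2 and 4, both regions contain $\{i,j\}$.

(c) Of two wishes of the same agent, one implies the other. So consider $[i,r]$ and $[j,s]$ with $i\ne j$. Their regions can only meet in $\{i,j\}$, so $\mathrm{rk}_i(j)\le r+1$ and $\mathrm{rk}_j(i)\le s+1$. Suppose that both wishes are false in some stable matching. Then $i$ and $j$ are partners there, as otherwise they would block. Therefore $\{i,j\}$ is a stable pair with ranks exactly $r+1$ and $s+1$. By Proposition 2.1, no stable matching makes both wishes true. ∎

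The *conflict graph* has a vertex for each wish that is true in some stable matching. Two wishes are adjacent if no stable matching makes both true. This graph can be computed from $\Phi$ in polynomial time.

**Definition 3.2.** A graph $G$ is *loosely planar* if there is a plane graph $\Gamma$ with a vertex $a(v)$ for each $v\in V(G)$ and a connected subgraph $D_{uv}$ containing $a(u)$ and $a(v)$ for each $uv\in E(G)$, such that the following holds. Whenever $D_e$ and $D_f$ meet, some end of $e$ is adjacent in $G$ to some end of $f$.

Matoušek [22] exploits this property of string graphs. It is preserved by taking induced subgraphs. It is also preserved by replacing each vertex with pairwise non-adjacent copies that inherit its adjacencies.

**Theorem 3.3.** *The conflict graph of a single-peaked profile is loosely planar. For each of its independent sets, a stable matching that fulfills all wishes in the set exists and can be found in polynomial time.*

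*Proof.* We use a basic fact on satisfiable 2-SAT formulas. A set $U$ of literals extends to a solution unless the implication digraph has a path from $u$ to $\neg v$ for some $u,v\in U$. For an independent set, such a path is impossible both for $u=v$ and for $u\ne v$. This proves the second statement.

Let $a([i,r])$ be the only vertex of $Z(i,1)$. For each edge $uv$, fix an implication path from $u$ to $\neg v$. Let $D_{uv}$ be the union of the regions along this path, viewed as subpaths of $\Gamma$. It is connected by Lemmas 2.2 and 3.1(b).

Suppose that $D_{uv}$ meets $D_{u'v'}$. Then the two implication paths contain literals $\ell$ and $\ell'$ whose regions meet. In every stable matching,
$$u\Rightarrow\ell,\qquad v\Rightarrow\neg\ell,\qquad u'\Rightarrow\ell',\qquad v'\Rightarrow\neg\ell'.$$
By Lemma 3.1(c), some wish in $\{u,v\}$ and some wish in $\{u',v'\}$ are never true together. They are distinct, since each is true in some stable matching. Hence they are adjacent. ∎

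The next two lemmas approximate Vertex Cover on loosely planar graphs. The first adapts the layers and shortest paths of Lipton and Tarjan [19].

**Lemma 3.4.** *Let $G$ be loosely planar, with $m$ edges and maximum degree at most a positive integer $\lambda$. Let $A\subseteq V(G)$ with $|A|\le W$. Call a connected subgraph heavy if it has an edge and more than $W/2$ vertices of $A$. In polynomial time one can find a set $S$ with $|S|\le 9\lambda+2m/\lambda$ such that $G-S$ has no heavy component.*

*Proof.* Every subgraph has at most one heavy component. We may assume that $G$ is connected and heavy.

*Layers.* Fix a root $\rho$. Let $d(v)$ be the least sum of degrees along a path from $\rho$ to $v$, and let $Q_v$ be such a path. Put $J_v=\{d(v)-\deg v+1,\dots,d(v)\}$. For adjacent $u,v$ we have $\min J_v\le \max J_u+1$.

Some residue class modulo $\lambda$ meets $J_v$ for at most $2m/\lambda$ vertices $v$. Delete these vertices. If a heavy component $H$ remains, then for some integer $\theta$ all $J_v$ with $v\in V(H)$ lie strictly between $\theta$ and $\theta+\lambda$.

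For each edge $e=uv$ of $H$, with a fixed choice of $u$, let $T_e$ be the set of vertices of $H$ that have a neighbor in $V(Q_u)\cup\{v\}$. A vertex $w$ of $Q_u$ with $d(w)<\theta$ has no neighbor in $H$. For the other vertices of $Q_u$, the sets $J_w$ are disjoint and lie strictly between $\theta-\lambda$ and $\theta+\lambda$. Thus $|T_e|\le3\lambda$.

We claim that deleting at most three sets $T_e$ from $H$ leaves no heavy component. The algorithm can then try all triples.

*A parity argument.* Suppose that the claim fails. Let $\Gamma_H$ be the union of the $D_e$ over $e\in E(H)$. For each vertex $z$ of $\Gamma_H$, fix an edge $e(z)=uv$ of $H$ with $z\in D_{e(z)}$. Also fix a walk $P_z$ from $z$ to $a(\rho)$ inside $D_{e(z)}$ and the $D_g$ with $g\in E(Q_u)$. By Definition 3.2, $P_z$ avoids $D_f$ for every edge $f$ of $H-T_{e(z)}$.

For a set $X$ of at most three vertices of $\Gamma_H$, let $K_X$ be the union of the $D_f$ over all edges $f$ of the heavy component of $H-\bigcup_{z\in X}T_{e(z)}$. It is nonempty and connected, and it avoids $P_z$ for all $z\in X$. Moreover, $K_{X'}\subseteq K_X$ for $X\subseteq X'$. Since $K_X$ avoids $X$, the graph $\Gamma_H$ has more than three vertices. Add edges to make it a plane triangulation.

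For an edge $xy$ of the triangulation, the closed curve formed by $P_x$, $xy$, and $P_y$ avoids $K_{\{x,y\}}$. Let $\omega(xy)$ be its winding number around $K_{\{x,y\}}$, modulo 2.

For a face $xyz$, evaluate $\omega(xy)+\omega(yz)+\omega(zx)$ at a point of $K_{\{x,y,z\}}$. Each walk occurs twice and cancels, which leaves the winding number of the triangle $xyz$. The point lies outside the face. So the sum is 0 for a bounded face and 1 for the unbounded face. Summing over all faces counts each edge twice and gives $0=1$, a contradiction. ∎

**Lemma 3.5.** *Fix $d\in\mathbb N$ and $0<\gamma\le1$. There is a randomized polynomial-time algorithm that, given a loosely planar graph $G$ whose vertices are partitioned into $d$ colors, outputs a list of vertex covers with the following property. For every vertex cover $C^*$, with probability at least $1/2$, some listed cover exceeds $C^*$ in each color by at most $\gamma|C^*|$ vertices.*

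*Proof.* We may assume that $G$ has an edge. Let $A$ be the vertex set of a maximal matching. It is a vertex cover with $|A|\le2|C^*|$. Choose $\eta\le\gamma/84$ with $1/\eta$ an integer, and put
$$L=1+\lfloor\log_2|A|\rfloor,\qquad \delta=\eta^2/L,\qquad b_0=L/\eta^3 .$$

*The algorithm.* The procedure $\mathrm{Cover}(H,W,b)$ receives an induced subgraph $H$ with $|A\cap V(H)|\le W$ and a counter $b$. We call $\mathrm{Cover}(G,|A|,b_0)$.

If $H$ has no edge, return the empty cover. Otherwise, if $b=0$, return $A\cap V(H)$. In the remaining case, let $B$ be the set of vertices of degree at least $\delta W$ in $H$. Perform each of the following two steps $2/\eta$ times, independently.

- **Split.** Apply Lemma 3.4 to $H-B$ with $\lambda=\lceil\delta W/\eta\rceil$ to obtain $S$. Take $S=\emptyset$ if $H-B$ has no edge. Greedily merge the components of $H-B-S$ that have edges into at most three graphs $H_i$ with $W_i=|A\cap V(H_i)|\le W/2$. The candidates are all sets $B\cup S\cup\bigcup_i C_i$ with $C_i$ from $\mathrm{Cover}(H_i,W_i,b)$.
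- **Guess.** If $B\neq\emptyset$, pick $v\in B$ uniformly at random. The candidates are all sets $N_H(v)\cup C'$ with $C'$ from $\mathrm{Cover}(H-N_H(v),W,b-1)$.

Every candidate is a vertex cover of $H$. Return one candidate for each vector of color counts that occurs.

*Running time.* A path in the recursion has at most $L$ splits and $b_0$ guesses, so the depth is $O(\log|A|)$. Each call makes at most $8/\eta$ subcalls, and the lists have polynomial length. Hence the time is polynomial.

*Success probability.* Let $I=V(G)\setminus C^*$. We define *good* calls recursively.

- A call that returns immediately is good.
- If $|B\cap I|\le\eta|B|$, the call is good if all subcalls of one of its splits are good.
- Otherwise, the call is good if one of its guesses picks $v\in I$ and has a good subcall.

Every call is good with probability at least $1/2$. Indeed, by induction each relevant trial succeeds with probability at least $\min\{1/8,\eta/2\}=\eta/2$, and $(1-\eta/2)^{2/\eta}<1/2$.

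Suppose that the first call is good, and keep one successful trial at each call. This gives a tree of calls and a vertex cover $C$ whose color counts occur in the output. It remains to bound $|C\cap I|$.

*Vertices outside the separators.* Guesses add no vertex of $I$, since $I$ is independent. The sets $B$ add at most $\eta|C|$ such vertices.

To handle calls with $b=0$, let each guess give credit $\delta$ to every vertex of $A\cap V(H)$. The guess adds at least $\delta W$ vertices to $C$, so the total credit is at most $|C|$. A vertex returned with $b=0$ has credit $b_0\delta=1/\eta$. Hence there are at most $\eta|C|$ of them.

*The separators.* If $S\neq\emptyset$, then $H-B$ has an edge, so $\delta W>1$ and $\lambda\le2\delta W/\eta$. Consequently
$$|S|\le \frac{18\eta W}{L}+\frac{2\eta}{\delta W}\,|E(H-B)|.$$
Among splits with the same number of split ancestors, the values $W$ sum to at most $|A|$. So the first terms total at most $18\eta|A|$.

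For the second terms, let each edge of $H-B$ pay $2\eta/(\delta W)$. Assign each edge of $G$ to an end that enters $C$ first, where $B$ enters before $S$. The edges assigned to $v$ all pay at the same splits, namely those with $v\in V(H-B)$. Let $W$ be the parameter of the last such split. There are fewer than $\delta W$ of these edges. The parameter at least halves at every split, so each of them pays at most $4\eta/(\delta W)$ in total. Thus the second terms total at most $4\eta|C|$.

Altogether, $|C\cap I|\le6\eta|C|+36\eta|C^*|$. Since $|C|\le|C^*|+|C\cap I|$, this gives $|C\cap I|\le84\eta|C^*|\le\gamma|C^*|$. ∎

We can now prove our main algorithmic result.

**Theorem 3.6.** *Fix $d\in\mathbb N$ and $0<\varepsilon<1$. Suppose that we are given complete single-peaked preferences without ties, $d$ monotone cost functions, and a positive budget for each of them. If some stable matching meets all budgets, then a randomized polynomial-time algorithm finds, with probability at least $1/2$, a stable matching whose costs are at most $1+\varepsilon$ times the budgets.*

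*Proof.* Scale all budgets to 1. For the $k$-th cost function $c$, give the wish $[i,r]$ the weight $w_k([i,r])=c_i(r+1)-c_i(r)\ge0$, where $c_i(0)=0$ and $c_i(n)=c_i(n-1)$. The cost of a stable matching is the total weight of its false wishes. Wishes outside the conflict graph $G$ contribute the same amount to every stable matching.

Let $M^*$ meet the budgets. The vertices of $G$ that are false in $M^*$ form a vertex cover $F^*$ with $w_k(F^*)\le1$ for all $k$.

Put $\mu=\varepsilon/(2|V(G)|)$. Replace each vertex $v$ by $\lceil\min\{w_k(v),2\}/\mu\rceil$ copies of color $k$, for each $k$. The new graph has polynomial size and is loosely planar by Theorem 3.3. The copies of $F^*$ form a vertex cover of size at most $2d/\mu$.

Apply Lemma 3.5 with $\gamma=\varepsilon/(4d)$. For each listed cover, let $F$ consist of the vertices of $G$ all of whose copies it contains. Then $F$ is a vertex cover of $G$. With probability at least $1/2$, one such $F$ satisfies, for all $k$,
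$$\sum_{v\in F}\min\{w_k(v),2\}\le w_k(F^*)+\mu|V(G)|+2d\gamma=w_k(F^*)+\varepsilon<2.$$
So no weight in $F$ was truncated. By Theorem 3.3, we can find a stable matching that fulfills all wishes in $V(G)\setminus F$. Each of its costs exceeds that of $M^*$ by at most $\varepsilon$. ∎

In Balanced Stable Marriage, equally many men and women rank the other side. One seeks a stable matching that minimizes the larger of the two sides' rank sums.

**Corollary 3.7.** *For complete single-peaked preferences without ties, Egalitarian Stable Roommates and Balanced Stable Marriage have randomized polynomial-time approximation schemes.*

*Proof.* For the first problem, take $d=1$ and try all integer budgets up to $n^2$.

For the second, concatenate the axes of the two sides. Let each agent append its own side to its list, starting next to the other side. The resulting roommates profile is single-peaked. It has the same stable matchings: if two men were paired, then so would be two women, and one of these men would block with one of these women. Now take $d=2$ and try all common integer budgets. ∎

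## 4 Single-crossing preferences

In this section we show that the problem is NP-hard on profiles with both properties, and hard to approximate on profiles that are only single-crossing. Both reductions use the same two gadgets, which we describe first.

We arrange the agents in *rings*, that is, cyclic sequences of even length at least four. Agent $i$ has predecessor $i^-$ and successor $i^+$. It *accepts* $j$ if it ranks $j$ at least as high as $i^+$. A *chord* is a pair of non-consecutive agents that accept each other. The two parity classes of a ring are its *phases*, and $\bar P$ denotes the phase opposite to $P$.

**Lemma 4.1.** *Assume the following.*

- *(R1) Each agent $i$ prefers $i^-$ to $i^+$. Every agent $j$ that $i$ prefers to $i^-$ is the first choice of $j^+$ and does not accept $i$.*
- *(R2) The digraph with arcs $P\to\bar Q$ and $Q\to\bar P$, for each chord between phases $P$ and $Q$, is acyclic.*

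*Then the stable matchings are exactly those obtained as follows. Choose one phase of each ring so that no chord has both ends in chosen phases, and match every agent of a chosen phase to its successor.*

*Proof.* Let $M$ be stable. If $i$ is the first choice of $i^+$, then $i$ accepts its partner, as otherwise $\{i,i^+\}$ blocks. By (R1), it follows that no agent has a partner better than its predecessor. The same blocking argument now shows that every agent accepts its partner. So $M$ consists of consecutive pairs and chords.

The two phases of a ring have equally many agents matched along chords. Hence, if $M$ has a chord between $P$ and $Q$, it also has a chord with an end in $\bar Q$. Repeating this step contradicts (R2). So $M$ has no chords and arises from a choice of phases.

In any matching of this form, a blocking pair must accept each other. A pair $\{i,i^+\}$ cannot block. By (R1), each end of a chord ranks the other strictly between its predecessor and its successor. So a chord blocks exactly when both ends are in chosen phases. ∎

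**The preferences.** We give the agents distinct rational *positions* $x_j$ and *penalties* $\pi_j\ge0$. The ideal point of $i$ is $x_{i^-}$. Agent $i$ ranks the agents $j$ by increasing value of
$$(x_j-x_{i^-})^2+\pi_j.$$
Ties are broken in favor of the larger position, which amounts to moving all ideal points slightly to the right.

For two fixed agents, the difference of these values is affine in the ideal point. Thus the profile is single-crossing with respect to the order of the ideal points. If all penalties are zero, then it is one-dimensional Euclidean and (R1) holds.

**Stairs.** A *stair* of size $k\ge3$ for a point $x$ and an interval $[l,r]$ is a ring $b_1,a_1,\dots,b_k,a_k$. Put $\mu=(l+r)/2$ and $s=(\mu-l)/(k-1)$, and let $\zeta>0$ be tiny.

- Agent $a_i$ has position $x+\zeta2^{i-k}$. All $a_i$ have the same penalty $\pi$.
- Agent $b_i$ has position $l+(i-1)s$ and penalty 0.

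The *window* of the stair consists of the points within distance $\sqrt\pi+2\zeta$ of $x$.

**Lemma 4.2.** *Suppose that the window is disjoint from $[l-s,\mu]$ and contains at most $g$ agents besides $a_1,\dots,a_k$.*

- *(a) Agent $a_k$ accepts only agents in $[l,r]$, including all those of penalty 0. The other $a_i$ accept only agents in $[l-s,\mu]$. The $b_i$ accept only agents in the window.*
- *(b) No chord lies inside the stair.*
- *(c) The stair contributes $O(n+gk)$ to the egalitarian cost if its $a$-phase is chosen, and $k^2/2+O(k+gk)$ otherwise.*

*Proof.* Part (a) follows from the positions. Inside the stair, $b_j$ accepts exactly $a_1,\dots,a_j$ for $j\ge2$, and $b_1$ accepts all $a_i$. For $i<k$, the tie-breaking makes $a_i$ accept only $b_i$ and $b_{i+1}$ within the stair. This gives (b).

If the $a$-phase is chosen, each $b_i$ has a partner of rank at most $g+1$. Each agent is accepted by at most four of the $a_i$, so their ranks sum to at most $4n$. If the $b$-phase is chosen, each $a_i$ has its first choice. The partners of $b_1,b_2,\dots,b_k$ then have ranks $k,2,3,\dots,k$, each increased by at most $g$. ∎

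For the Euclidean case we use an intermediate problem. An *object* is a pair $(x,I)$ of an integer and an interval with integer ends. Two objects *conflict* if the point of each lies in the interval of the other. If every point lies in its own interval, the conflicts form a max point-tolerance graph, where Weighted Independent Set is solvable in polynomial time [5]. Without this condition the problem is hard.

**Lemma 4.3.** *Finding a conflict-free set of objects of maximum weight is NP-hard. This holds even if the weights are polynomially bounded positive integers and each point lies outside its own interval or at its midpoint.*

*Proof.* We reduce from 3-SAT with $\nu$ variables and $m$ clauses.

*Main idea.* Each variable is represented by many parallel *rails* that alternately carry its value and its negation. Each clause sends a signal across all variables. The signal can stop only at a true literal. Entering and leaving a variable uses up its two outermost rails.

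*Construction.* Let $o_i=(2m+4)i$ and $J=(2m+4)(\nu+1)$. An index $j\in\{0,\dots,J\}$ is a rail of variable $i$ if $|j-o_i|\le m+1$. Its length is $e_j=2(m+2-|j-o_i|)$. For all other indices, $e_j=0$. Writing $X=2(j-c)$ and $Y=2(j+c)$, we create the following objects.

| Object | Point | Interval | Created for |
|---|---|---|---|
| $v_{j,0}$ | $2j$ | $[2j-2,2j+2]$ | every rail $j$ |
| $v_{j,c}$ | $X$ | $[Y,Y+2]$ | $1\le c<e_j$ |
| $h_{j,c}$ | $Y$ | $[X,X+2]$ | $1\le c\le e_j$ |
| $p_{j,c}$ | $X+1$ | $[Y-1,Y+3]$ | all $j$ and $c\in\{2,4,\dots,2m\}$ |
| $q_{j,c}$ | $Y+1$ | $[X-1,X+3]$ | all $j$ and $c\in\{2,4,\dots,2m\}$ |

*Conflicts.* For $c\ge1$, the interval of a $v$ or $p$ starts at least 4 to the right of its point. The interval of an $h$ or $q$ lies to the left of its point. So, apart from the pairs $\{v_{j,0},v_{j+1,0}\}$, every conflict joins a $v$ or $p$ with parameters $(X,Y)$ to an $h$ or $q$ with parameters $(X+\xi,Y+\chi)$. The conditions for a conflict are:

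- $v$ and $h$: $\xi\in\{-2,0\}$ and $\chi\in\{0,2\}$;
- $v$ and $q$: $\xi\in\{-2,0\}$ and $\chi=0$;
- $p$ and $h$: $\xi=0$ and $\chi\in\{0,2\}$;
- $p$ and $q$: $\xi,\chi\in\{-2,0,2\}$.

We always have $\xi\equiv\chi\pmod4$, and $p,q$ exist only for even $c$. Therefore the conflicts are the *links*
$$\{v_{j,0},v_{j+1,0}\},\qquad\{v_{j,c},h_{j,c}\},\qquad\{v_{j,c},h_{j,c+1}\},$$
together with $\{v_{j,c},q_{j,c}\}$, $\{p_{j,c},h_{j,c}\}$, and $\{p_{j,c},q_{j',c}\}$ for $|j-j'|\le1$.

Call a conflict-free set *tight* if it meets every link. On each rail, a tight set contains either all $v$'s or all $h$'s. In the first case we say that the rail is *up*. The rails of a variable are alternately up and not up. We let rail $o_i$ represent the positive literal of variable $i$, and rail $o_i+1$ the negative one. A literal is true if its rail is up.

*Tests.* Consider clause number $t$. Put $c=2t$ and omit this subscript. Call $j$ *active* if $e_j\ge c$. The active indices of variable $i$ form an interval $[j_0,j_1]\supseteq[o_i-2,o_i+2]$ with an inactive index on either side. Within it, $v_j$ exists exactly for $j_0<j<j_1$. The *tests* of the clause are:

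- (T1) $\{p_0\}$ and $\{q_J\}$;
- (T2) $\{q_{j-1},p_j\}$ for each inactive $j\ge1$;
- (T3) $\{q_{j_0},p_{j_0},p_{j_0+1}\}$ for each variable;
- (T4) $\{q_{j-1},v_{j-1},p_j\}$ for each variable and $j_0+2\le j\le j_1$, unless $j$ represents a literal of the clause.

For active $j$, a tight set can contain $p_j$ only if $j$ is up. Hence it contains at most one object of each test. We claim that some tight set meets all tests if and only if the formula is satisfiable.

Suppose that a tight set meets all tests of a clause that it falsifies. It contains $p_0$, and we propagate this as follows.

1. If it contains $p_j$ for an inactive $j$, then it contains neither $q_j$ nor $q_{j+1}$. If $j+1$ is inactive, (T2) yields $p_{j+1}$. If $j+1=j_0$, (T3) yields $p_{j_0}$ or $p_{j_0+1}$.
2. If it contains $p_j$ for an active $j\le j_1-2$, then $j$ and $j+2$ are up and $j+1$ is not. So $j+2$ represents no literal of the clause, and (T4) yields $p_{j+2}$.
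3. If it contains $p_{j_1-1}$ or $p_{j_1}$, then it does not contain $q_{j_1}$, and (T2) yields $p_{j_1+1}$.

Eventually we obtain $p_J$, which conflicts with $q_J$. This contradicts (T1).

Conversely, set the rails according to a satisfying assignment. For each clause, let $j^*$ represent one of its true literals, so that $j_0+2\le j^*<j_1$ for that variable. Add $p_j$ for all $j<j^*$ unless $h_j$ is chosen. Add $q_j$ for all $j>j^*$ unless $v_j$ is chosen. The result is conflict-free and meets (T1)–(T3). A test (T4) has $j\ne j^*$. It is met by $v_{j-1}$ if $j-1$ is up. Otherwise it is met by $p_j$ if $j<j^*$, and by $q_{j-1}$ if $j>j^*$.

*Weights.* Let there be $T$ tests and $\Lambda$ links. An object gets weight 1 for each test and $3T$ for each link that contains it. Objects of weight 0 are discarded. A conflict-free set that is not tight has weight at most $3T\Lambda$. So the weight $3T\Lambda+T$ is attainable exactly when the formula is satisfiable. ∎

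**Theorem 4.4.** *Egalitarian Stable Roommates is NP-hard for complete one-dimensional Euclidean preferences without ties. In particular, it is NP-hard for preferences that are both single-peaked and single-crossing.*

*Proof.* Take an instance from Lemma 4.3 with $R$ objects and maximum weight $w_{\max}$. For an object $(x,[l,r])$ of weight $w$, create a stair of size $\lceil K\sqrt w\rceil$ for the point $x$ and the interval $[l-\frac12,r+\frac14]$. All penalties are 0, and $K$ is large enough that $s\le\frac14$ in every stair.

Shift each stair by its own tiny amount, so that the points $x$ and the positions of all $b$-agents become distinct. Then choose $\zeta$ so small that each window contains only the $a$-agents of its own stair. Polynomially many bits suffice.

Lemma 4.2 applies with $g=0$. Indeed, either $x$ is an integer outside $[l,r]$, or it lies $\frac18$ to the right of the midpoint of the enlarged interval. By parts (a) and (b), chords occur only between the $a$-phases of different stairs. Two stairs are joined by a chord exactly when their objects conflict. All arcs in (R2) lead from $a$-phases to $b$-phases, so (R2) holds.

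By Lemma 4.1, the stable matchings correspond to the conflict-free sets $U$, where $U$ consists of the objects whose $a$-phase is chosen. By Lemma 4.2(c), the cost is
$$\tfrac12K^2\cdot(\text{total weight outside }U)+O(KR^2\sqrt{w_{\max}}).$$
For a polynomially large $K$, the error is below $K^2/4$. The optimal cost then determines the maximum weight of $U$. ∎

The egalitarian cost is an integer below $n^2$. So these profiles also admit no fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.

Penalties let chains of rings pass a stair without touching it. This removes the planar structure of Section 3 and leads to our main hardness result.

**Theorem 4.5.** *Suppose that Egalitarian Stable Roommates has a polynomial-time $\alpha$-approximation, for a constant $\alpha$, on complete single-crossing preferences without ties. Then Vertex Cover has a polynomial-time $(\alpha+\varepsilon)$-approximation for every $\varepsilon>0$.*

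*Proof.* Let the input graph have vertices $1,\dots,N$ and edges $1,\dots,m$, with $m\ge1$.

*Vertex agents.* Put $l=30N+30$, $\mu=l+90(m+1)$, and $r=2\mu-l$. For each vertex $u$, create a stair of size $k$ for the point $30u-1$ and the interval $[l,r]$, with $\pi=5$. Here $k$ is large enough that $s\le1$. Call the phases of this stair $A_u$ and $B_u$. All further agents have penalty 0.

*Edge agents.* For edge number $e$, put $O=\mu+90e$. Its *zone* is $[O-3,O+47]$. The zones are disjoint and lie in $(\mu,r)$. We create one *chain* for each end $u$ of the edge, with parameters
$$(T,Y,Y')=\begin{cases}(O/3,\ O+10,\ O+6)&\text{for the first end,}\\(O/3+3,\ O+30,\ O+14)&\text{for the second end.}\end{cases}$$
The chain has a ring $f_t,g_t,f'_t,g'_t$ for each $t=10u,\dots,T$. Its phases are $F_t=\{f_t,f'_t\}$ and $G_t=\{g_t,g'_t\}$.

| Agent | Position | Accepts only within |
|---|---|---|
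| $f_t$ | $3t$ | $[Y+4^{-t},\,Y+3\cdot4^{-t}]$ |
| $g_t$ | $Y+4^{-t}$ | $[3t-2,\,3t+2]$ |
| $f'_t$ | $3t+2$ | $[Y,\,Y+2\cdot4^{-t}]$ |
| $g'_t$ | $Y+2\cdot4^{-t}$ | $[3t,\,3t+4]$ |

There are two exceptions.

- In the first ring, $f_t$ has position $3t-1=30u-1$. The intervals of $g_t$ and $g'_t$ become $[3t-4,3t+2]$ and $[3t-1,3t+5]$.
- In the last ring, $g'_T$ has position $Y'$. The intervals of $f_T$ and $f'_T$ become $[2Y'-Y-4^{-T},\,Y+4^{-T}]$ and $[Y',\,2Y-Y'+2\cdot4^{-T}]$. Up to the tiny terms, these are $[O+2,O+10]$ and $[O+6,O+14]$ in the first chain, and $[O-2,O+30]$ and $[O+14,O+46]$ in the second.

Every chain agent accepts all agents of penalty 0 in the interior of its interval. Finally, shift each stair and each chain by its own tiny amount to make all positions distinct.

*The chords.* We distinguish five cases.

**Case 1: one end lies in a stair.** The $a$-agents accept no $a$-agents. A $b$-agent accepts only $a$-agents of its stair and $F$-agents in its window. An $F$-agent accepts only within its zone, which contains no stair agents. This leaves pairs of an $a$-agent and a $G$-agent.

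Outside first rings, a $G$-agent accepts values up to 4, which is less than the penalty 5. In the first ring of a chain of $u$, the bound is 9. There $g_t$ accepts exactly the $a$-agents of $u$, and $g'_t$ accepts none. Among them, only $a_k$ accepts $g_t$. So we get one chord between $A_u$ and the first $G$-phase of each chain of $u$.

**Case 2: two $G$-agents.** Every $G$-agent accepts only agents to its left, so there is no chord.

**Case 3: two $F$-agents.** Among $F$-agents, only $f_T$ of a second chain accepts an agent to its left. Its position is $O+9$. The $F$-agents that accept it are the two in the last ring of the first chain of the same edge, and it accepts both. So the last $F$-phases of the two chains are joined by chords.

**Case 4: an $F$-agent and a $G$-agent of different chains.** By the zones, both chains belong to the same edge. If the $F$-agent is in the first chain, it can only accept $g'_T$ of the second. That agent accepts nothing to the left of $O+8$. If the $F$-agent is in the second chain, it must be $f_T$, at $O+9$. But the $G$-agents of the first chain accept nothing to the right of $O+5$. So there is no chord.

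**Case 5: an $F$-agent and a $G$-agent of the same chain.** Outside its own ring, $g_t$ accepts only $f'_{t-1}$ in this chain, and they form a chord. Agent $g'_t$ accepts $f_{t+1}$ and, if it is in the first ring, possibly $f'_{t+1}$. These accept nothing beyond $Y+3\cdot4^{-t-1}$, so they do not accept $g'_t$. Thus the chords join $F_{t-1}$ to $G_t$.

*Correctness of the construction.* Every agent other than a $b$-agent ranks its predecessor first. A $b$-agent prefers only $F$-agents to its predecessor. These do not accept it, and they are the first choices of their successors. Hence (R1) holds. For (R2), list all $A_u$, then all $F_t$ by increasing $t$, then all $G_t$ by decreasing $t$, and then all $B_u$. Every arc points forward in this list.

By Lemma 4.1, a stable matching is a choice of phases. Let $C$ be the set of vertices $u$ for which $B_u$ is chosen. If $u\notin C$, then Cases 1 and 5 force all $F$-phases in the chains of $u$. By Case 3, this cannot happen at both ends of an edge. So $C$ is a vertex cover.

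Conversely, every vertex cover $C$ arises. For each edge, choose the $G$-phases in the chain of one end in $C$, and the $F$-phases in the other chain.

The number of chain agents is polynomial in $N$ and does not depend on $k$. Each of them contributes at most $n\le k\cdot N^{O(1)}$ to the cost. By Lemma 4.2(c), the total cost is $\frac12k^2|C|$ up to an error of $k\cdot N^{O(1)}$. For a polynomially large $k$, an $\alpha$-approximate stable matching therefore yields an $(\alpha+\varepsilon)$-approximate vertex cover. ∎

Under the Unique Games Conjecture, approximating Vertex Cover within any constant below 2 is NP-hard [16]. Hence Feder's ratio is optimal for single-crossing preferences under that conjecture. A recent preprint [23] states the same hardness of Vertex Cover without the conjecture, and Theorem 4.5 would transfer it unchanged.

## 5 Conclusion

With narcissism, single-peaked and single-crossing preferences behave alike in Stable Roommates. Without it, they differ sharply, even for complete preferences without ties. Finding an egalitarian stable matching is NP-hard in both domains. The first admits a randomized approximation scheme, while the second is as hard to approximate as Vertex Cover.

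Several questions remain. First, our scheme is randomized, and the degree of its running time grows with $1/\varepsilon$. Is there a deterministic scheme, or one running in time $f(\varepsilon)\,n^{O(1)}$?

Second, we do not know whether the exponent $\sqrt n$ in Proposition 2.3 is optimal, or whether Balanced Stable Marriage is NP-hard for single-peaked preferences.

Finally, Theorem 3.3 uses single-peakedness only through Lemma 2.2. For which trees or other graphs do preferences that are single-peaked on them still allow an approximation scheme?
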